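# SCOP on well-posed scalar problems: range of validity, correction and rate of convergence

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The SCOP algorithm of Rousseau, Tran and Sinoquet seeks the first arc of a scalar state-constrained optimal trajectory by solving constraint-free problems. We determine when it succeeds. Assume that the constraint-free problem is well posed, and that the constrained problems are solvable and satisfy a reachability condition. Then SCOP is correct for all continuous bounds if and only if the gaps between constraint-free optimal trajectories never shrink with time. A one-line change makes it correct without this condition, even for state-dependent, nonconvex costs and dynamics. Under a Lipschitz and nondegeneracy assumption, the corrected method converges at least linearly. When the gaps never shrink, the ratios of successive violations are moreover summable, and this is best possible. Finally, for convex problems with a Lipschitz Hamiltonian field and a normal optimum, a recursive version gives the whole trajectory to accuracy $\varepsilon$ with $O(\varepsilon^{-1/2})$ arcs, which is the optimal order.**

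## I. INTRODUCTION

Shooting methods for state-constrained problems usually require the sequence of free and boundary arcs to be supplied [2]. For a scalar state, Rousseau, Tran and Sinoquet [1] proposed to avoid this. Their algorithm, SCOP, solves the problem without its bounds, moves the terminal condition to the point of largest violation, and repeats. They claimed that the limit is an initial arc of the optimal trajectory. They proved it, without a rate, for two linear-quadratic models with one bound: a hybrid vehicle with increasing load [1, Theorem 4.1] and an elastic rope [1, Theorem 5.1]. They left the range of validity open.

The closest later work is that of van Keulen, Gillot, de Jager and Steinbuch [3], who split the horizon recursively at the largest violation; see also [8]. The same splitting is used in discrete resource allocation [4]–[6]. To our knowledge, its justification has rested on the fact that the most violated bound is active at the optimum. This holds for convex problems whose cost and dynamics do not depend on the state, but it fails in general. In another direction, Cruise, Flatley, Gibbens and Zachary [7] solve convex discrete-time storage problems, with leakage, using an ordered family of trial trajectories and a horizon that extends beyond the next junction. We use both of these ideas.

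This paper treats state-dependent problems with two time-dependent bounds. The assumptions are stated in Sections II, III and V.

- A corrected algorithm, P-SCOP, converges to the first arc of the optimal trajectory whenever the constraint-free problem is well posed and a reachability condition holds (Theorem 4.1).
- In the same setting, we characterize the systems on which SCOP itself is always correct (Theorem 4.2). The claim of [1] can fail even with constant bounds. It can also hold when the most violated bound is inactive.
- Under a nondegeneracy assumption we obtain rates of convergence (Theorem 5.1). The superlinear rate is sharp already for the model of [1] (Proposition 5.1).
- For convex problems with a Lipschitz Hamiltonian field and a normal optimum, we recover the whole trajectory with the optimal order of arcs (Theorem 6.1).

## II. DESCRIPTION OF THE METHODS

### A. Statement of the problem

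We consider

$$(\mathscr P)\qquad \min\int_0^S L(z(s),u(s),s)\,ds \tag{1}$$

subject to

$$z'=f(z,u,s),\quad u(s)\in U(s),\quad z(0)=\zeta_0, \tag{2a}$$

$$z(S)=\zeta_S,\qquad z_{\min}(s)\le z(s)\le z_{\max}(s). \tag{2b}$$

The state is scalar and absolutely continuous, the control is measurable, and the running cost is required to be integrable. We call $(L,f,U,S,\zeta_0)$ the *system* and $(z_{\min},z_{\max},\zeta_S)$ the *data*. The bounds are continuous, with $z_{\min}<z_{\max}$, and both endpoints lie strictly between them. The symbol $z^*$ denotes any optimal trajectory of $(\mathscr P)$.

Let $(\mathscr Q)[t,Z]$ be the problem of minimizing the cost on $[0,t]$ under (2a) and $z(t)=Z$, without state bounds. Our basic assumption is that it is well posed.

**(A1)** There are an interval $I$ and a continuous map $(q,s)\mapsto w_q(s)$ on $I\times[0,S]$ such that $w_q(S)$ is nondecreasing in $q$, and $w_q$ is the unique optimal state trajectory of $(\mathscr Q)[S,w_q(S)]$.

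We call $(w_q)$ the *fan*. The parameter may be the terminal state or the initial costate.

Call a trajectory *strictly minimizing* on $[a,b]$ if it is the unique constraint-free optimal trajectory between its endpoints. By concatenation, this property passes to subintervals. Hence $w_q$ solves $(\mathscr Q)[t,w_q(t)]$ for every $t$, and two members of the fan that meet at time $t$ coincide on $[0,t]$. It follows that $w_q\le w_{q'}$ whenever $q\le q'$.

The second assumption is the reachability condition.

**(A2)** There are $q^-\le q^+$ in $I$ such that $w_{q^-}\le z_{\max}$ and $w_{q^+}\ge z_{\min}$ on $[0,S]$, and $w_{q^-}(S)\le\zeta_S\le w_{q^+}(S)$.

By monotonicity and compactness, (A2) is automatic if the fan covers $]0,S]\times\mathbb R$.

### B. SCOP and its prolonged version

We write both methods with two horizons. The upper bound is inspected on $[0,T^+]$ and the lower bound on $[0,T^-]$. The violation of the iterate $z_k$ is

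$$\Delta_k=\max\Big\{\max_{[0,T^+]}(z_k-z_{\max}),\ \max_{[0,T^-]}(z_{\min}-z_k)\Big\}. \tag{3}$$

Each iterate is a member $z_k=w_{q_k}$ of the fan, with $q_k\in[q^-,q^+]$.

---

**Algorithm 1.** SCOP and P-SCOP

Set $k=0$ and $s_0=T^+=T^-=S$. Let $z_0$ solve $(\mathscr Q)[S,\zeta_S]$.

While $\Delta_k>0$:

1. Choose a bound and a time $s_{k+1}$ achieving (3). Let $Z_{k+1}$ be the value of that bound at that time.
2. Let $z_{k+1}$ solve $(\mathscr Q)[s_{k+1},Z_{k+1}]$.
3. **SCOP:** set $T^+=T^-=s_{k+1}$.
 **P-SCOP:** set $T^-=s_{k+1}$ if the upper bound was chosen, and $T^+=s_{k+1}$ otherwise.
4. Increase $k$ by one.

---

Ties are broken arbitrarily. The first version is the algorithm of [1], except that merely touching a bound does not count as a violation. P-SCOP solves the same kind of subproblem, but it prolongs the solution beyond $s_{k+1}$ and keeps inspecting the bound just used.

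If a run stops at index $k$, put $z_\infty=z_k$ and $s_\infty=s_k$. Otherwise, $z_\infty$ denotes the uniform limit of $(z_k)$ and $s_\infty$ any cluster point of $(s_k)$. The run is *exact* if $z_\infty$ exists and, for every such $s_\infty$ and every $z^*$,

$$s_\infty>0,\qquad z_\infty=z^*\ \text{ on }[0,s_\infty]. \tag{4}$$

## III. PONTRYAGIN'S PRINCIPLE AND THE FAN

This section gives a class of systems satisfying (A1) and (A2). Its assumptions are required only in Section VI. With the sign of the costate opposite to that in [1], let

$$H(s,z,p)=\max_{u\in U(s)}\{pf(z,u,s)-L(z,u,s)\}. \tag{5}$$

**(A3)** The maximum is attained by a Borel selection. The function $H$ is measurable in $s$, of class $C^1$ in $(z,p)\in\mathbb R^2$, and concave in $z$. The functions $V=H_p$ and $W=-H_z$ are $\Lambda$-Lipschitz in each of $z$ and $p$. At $(z,p)=(0,0)$, the functions $H,V,W$ are integrable in $s$.

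This is what we mean by a convex problem with a Lipschitz Hamiltonian field. It allows control saturation and discontinuous loads. An *extremal* is a solution of

$$w'=V(s,w,p),\qquad p'=W(s,w,p). \tag{6}$$

Extremals exist on all of $[0,S]$. They are trajectories, because $f=V$ at any maximizer in (5). The difference $(\xi,\eta)$ of two extremals satisfies

$$\xi'=a_{11}\xi+a_{12}\eta,\qquad \eta'=a_{21}\xi+a_{22}\eta. \tag{7}$$

The coefficients are difference quotients, so $|a_{ij}|\le\Lambda$. Since $H$ is convex in $p$ and concave in $z$, we also have $a_{12},a_{21}\ge0$. Put $\Gamma=\exp(2\Lambda S)$.

*Lemma 3.1:* Every solution of such a system (7) has the following properties.

1) The quantity $|\xi|+|\eta|$ varies by a factor at most $\Gamma$ on $[0,S]$.
2) If $\xi(a),\eta(a)\ge0$, then $\xi(s)\ge\xi(a)/\Gamma$ and $\eta(s)\ge\eta(a)/\Gamma$ for $s\ge a$.
3) If $\xi(a)=0$ and $\eta(a)=1$, then $\eta(s)\ge1/\Gamma$ and $(s-a)\xi(s)\ge0$ for all $s$.

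*Proof:* The first statement is Gronwall's inequality. Multiplying $\xi$ by $\exp(-\int_a^s a_{11})$ and $\eta$ by $\exp(-\int_a^s a_{22})$ gives a system with nonnegative coefficients. By Picard iteration, its solutions with nonnegative initial values are nondecreasing. This proves 2). The change $(s,\xi)\mapsto(-s,-\xi)$ preserves the signs of $a_{12}$ and $a_{21}$, so 2) applied in both directions gives 3). ■

The next statement is Arrow's sufficiency theorem [14], with a remainder term that gives uniqueness.

*Lemma 3.2:* Under (A3), every extremal is strictly minimizing. Assumption (A1) holds for the extremals starting from $(\zeta_0,q)$, $q\in\mathbb R$.

*Proof:* Let $(w,p)$ be an extremal with control $\bar u$, and let $(z,u)$ have the same endpoints. For every real $h$,

$$L(z,u,s)\ge(p+h)z'-H(s,z,p)-hV(s,z,p)-\tfrac12\Lambda h^2 .$$

Maximizing over $h$ and using concavity in $z$, we get

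$$L(z,u,s)-L(w,\bar u,s)\ge\big(p(z-w)\big)'+\frac{(z'-V(s,z,p))^2}{2\Lambda}.$$

Thus $z$ costs at least as much as $w$. Equality forces $z'=V(s,z,p(s))$, hence $z=w$. Continuity and monotonicity in $q$ follow from Lemma 3.1. ■

**(A4)** Problem $(\mathscr P)$ has an optimal trajectory satisfying $(z^*)'=V(s,z^*,p^*)$ for some bounded measurable function $p^*$.

This holds whenever $z^*$ satisfies the state-constrained maximum principle in normal form [13]. Put $P=\|p^*\|_\infty$.

*Lemma 3.3:* Assume (A3) and (A4).

1) If an extremal $(y,p)$ has $p\ge P$ on $[a,b]$ and $y(a)\ge z^*(a)$, then $y\ge z^*$ on $[a,b]$. The inequality is strict if it is strict at $a$. The symmetric statement holds for $p\le-P$.
2) Any two points of the graph of $z^*$ are joined by an extremal, and (A2) holds.

*Proof:* If $p\ge P$, then

$$(y-z^*)'\ge V(s,y,p^*)-V(s,z^*,p^*)=\lambda(s)(y-z^*),\qquad|\lambda|\le\Lambda,$$

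which proves 1). Now start an extremal from $y(a)=z^*(a)$. By Lemma 3.1, $p\to\pm\infty$ uniformly as $p(a)\to\pm\infty$. By 1), we obtain one extremal above $z^*$ on $[a,S]$ and one below it. The intermediate value theorem gives the joining extremal, and the case $a=0$ gives (A2). ■

## IV. ANALYSIS OF CONVERGENCE

We begin with a classical cut-and-paste comparison.

*Lemma 4.1:* Let $w$ be strictly minimizing on $[a,b]$.

1) If $w\le z_{\max}$ on $[a,b]$, and $w\le z^*$ at $a$ and $b$, then $w\le z^*$ on $[a,b]$.
2) If $w\ge z_{\min}$ on $[a,b]$, and $w\ge z^*$ at $a$ and $b$, then $w\ge z^*$ on $[a,b]$.

*Proof:* In case 1), consider a component of $\{w>z^*\}$. There $z_{\min}\le z^*<w\le z_{\max}$, and the two trajectories agree at its ends. Replacing $z^*$ by $w$ on this component preserves feasibility and strictly lowers the cost, a contradiction. Case 2) is symmetric. ■

*Theorem 4.1:* Assume (A1) and (A2), and that $(\mathscr P)$ has a solution. Then P-SCOP is well defined, changes bound only finitely many times, and every run is exact. Unless it stops at $k=0$, the trajectory $z^*$ touches a bound at $s_\infty$.

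*Proof:* **Existence of the iterates.** Assumption (A2) and continuity provide $q_0$. If the upper bound is chosen at $s_{k+1}$, then

$$w_{q^-}(s_{k+1})\le Z_{k+1}<w_{q_k}(s_{k+1}).$$

Hence $q_{k+1}$ exists, and necessarily $q_{k+1}<q_k$. For the lower bound, likewise, $q_{k+1}$ exists and exceeds $q_k$.

The members of the fan with $q\in[q^-,q^+]$ are equicontinuous. So there is $\ell>0$ such that none of them meets a bound on $[0,\ell]$, and none passes from one bound to the other in time less than $\ell$. In particular, $s_k\ge\ell$.

**Finitely many phases.** Step $k$ is the step that produces $z_k$. A *phase* is a maximal block of consecutive steps using the same bound. Consider an upper phase beginning with step $m+1$. Either $m=0$, or step $m$ used the lower bound. In both cases, at the start of the phase,

$$T^+=s_m,\qquad z_m(s_m)\le z^*(s_m).$$

After each step $k$ of the phase we therefore have

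$$T^+=s_m,\quad T^-=s_k\le s_m,\quad z_k\le z_m,\quad z_k(s_k)=z_{\max}(s_k). \tag{8}$$

If $m\ge1$, then $z_k(s_m)\le z_{\min}(s_m)$, so $s_k\le s_m-\ell$. The same holds for lower phases. Thus, after the first phase, the time $s_m$ drops by at least $\ell$ from one phase to the next. The number of phases is finite.

**Identification of the limit.** If the run stops at $k=0$, then $z_0$ is feasible and strictly minimizing, so $z^*=z_0$.

Otherwise, suppose by symmetry that the last phase is an upper one, beginning with step $m+1$. If it is infinite, $q_k$ decreases to a limit $q_\infty$. Then $z_k\to z_\infty=w_{q_\infty}$ uniformly, and

$$\Delta_k=(z_k-z_{k+1})(s_{k+1})\to0 .$$

Whether the phase is finite or not, (3) and (8) give

$$z_\infty\le z_{\max}\ \text{on }[0,s_m],\qquad z_\infty(s_m)\le z^*(s_m), \tag{9a}$$

$$z_\infty\ge z_{\min}\ \text{on }[0,s_\infty],\qquad z_\infty(s_\infty)=z_{\max}(s_\infty)\ge z^*(s_\infty). \tag{9b}$$

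By Lemma 4.1, (9a) implies $z_\infty\le z^*$ on $[0,s_m]$, and (9b) implies $z_\infty\ge z^*$ on $[0,s_\infty]$. Since $\ell\le s_\infty\le s_m$, the theorem follows. ■

We turn to the original algorithm. Say that the fan *spreads* if

$$s\mapsto w_{q'}(s)-w_q(s)\ \text{ is nondecreasing on }[0,S]\text{ for all }q<q'. \tag{10}$$

*Theorem 4.2:* Assume (A1).

1) Suppose that the fan spreads. For all data satisfying (A2) for which $(\mathscr P)$ has a solution, SCOP and P-SCOP have the same runs. Hence every run of SCOP is exact.
2) Suppose that the fan does not spread. Then there are data satisfying (A2), with a possibly time-dependent upper bound, for which SCOP stops at $k=1$ and $z_1(s_1)>z^*(s_1)$ for every optimal trajectory $z^*$.

Consequently, if $(\mathscr P)$ is solvable for all data satisfying (A2), then SCOP is exact for all these data if and only if the fan spreads.

*Proof:* **Sufficiency.** Let step $k$ belong to an upper phase of P-SCOP beginning with step $m+1$. For $s\in[s_k,s_m]$, (10) gives

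$$z_k(s)\le z_{k-1}(s)-(z_{k-1}-z_k)(s_k)=z_{k-1}(s)-\Delta_{k-1}\le z_{\max}(s).$$

So the additional interval inspected by P-SCOP contains no violation. The same is true in a lower phase. By induction, the two methods have the same stopping test and the same choices at every step.

**Necessity.** There are two members $w^-\le w^+$ of the fan whose difference $d=w^+-w^-$ satisfies $d(t)>d(t')$ for some $0<t<t'<S$. By continuity, choose an intermediate member $w$ with

$$w(t)>w^-(t),\qquad D:=w^+(t)-w(t)>d(t').$$

Define the continuous function

$$g(s)=\begin{cases}\min\{D,\ w^+(s)-w(s)\}-(t-s),& s\le t,\\[2pt] \min\{D,\ d(s)\}-M(s-t)|s-t'|,& s\ge t,\end{cases}$$

with $M>0$ so large that $g(S)<0$. Then $g(0)<0$, and $g$ attains its maximum $D$ only at $t$. Moreover,

$$g\le w^+-w\ \text{on }[0,t],\qquad g\le d\ \text{on }[0,S],\qquad g(t')=d(t').$$

Take $z_{\max}=w^+-g$, $\zeta_S=w^+(S)$, and a constant $z_{\min}<\min w^-$. Assumption (A2) holds with $w^-$ and $w^+$.

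SCOP produces $z_0=w^+$, then $s_1=t$, then $z_1=w$ on $[0,t]$. This arc is feasible, so SCOP stops. On the other hand, $z^*(t')\le z_{\max}(t')=w^-(t')$. Lemma 4.1 on $[0,t']$ gives $z^*(t)\le w^-(t)<z_1(t)$. ■

Under (A3), the fan spreads whenever $V$ is nondecreasing in $z$, since then $a_{11}\ge0$ and $\xi'\ge0$ in (7). This includes both models analysed in [1], with no monotonicity of the load. It also includes the saturated vehicle model of [1, Section VI], if its coefficients are bounded and measurable and the fuel map is uniformly convex in the engine torque.

*Example 4.1:* Let $f=u$, $U=\mathbb R$, $L=\frac12(u^2-z^2)$ and $S<\pi$. Wirtinger's inequality gives (A1) with

$$w_q=\zeta_0\cos s+q\sin s .$$

All data satisfy (A2), and the direct method gives a solution of $(\mathscr P)$. Thus P-SCOP is exact for every $S<\pi$, whereas SCOP is exact for all data if and only if $S\le\pi/2$.

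Failure occurs even with constant bounds. Take

$$S=5\pi/6,\quad \zeta_0=-1,\quad \zeta_S=\sqrt3,\quad z_{\min}=-2,\quad z_{\max}=9/5 .$$

Then $q_0=\sqrt3$, $s_1=2\pi/3$ and $q_1=\sqrt{169/75}$. The function $z_1$ increases on $[0,s_1]$, so SCOP stops. Now let $q=\sqrt{168/75}$. The member $w_q$ has amplitude $9/5$, touches $z_{\max}$ at $\arccos(-5/9)<S$, and ends below $\zeta_S$. By both parts of Lemma 4.1, the first arc of $z^*$ is $w_q$, not $z_1$. This disproves the general claim of [1, Section II.B].

*Example 4.2:* Convexity of the integrand does not ensure (10). For the leaky store $f=-z+u$, $L=\frac12e^{3s}u^2$, $U=\mathbb R$, differences in the fan are multiples of $e^{-s}-e^{-2s}$. The fan spreads if and only if $S\le\ln2$.

*Remark 4.1:* SCOP can be exact although the most violated bound is inactive. In Example 4.1, take $S\le\pi/2$ and a remote lower bound. Choose $z_{\max}$ so that $g=z_0-z_{\max}$ has its unique maximum at $t$, with $g(t\pm l)=1<g(t)<1/\cos l$ for some small $l>0$. The strictly minimizing trajectory $z_0(s)-\cos(s-t)/\cos l$ meets $z_{\max}$ at $t\pm l$. By Lemma 4.1 it lies above $z^*$ between these times, so $z^*(s_1)<z_{\max}(s_1)$.

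## V. ANALYSIS OF THE RATE

Consider an infinite run of P-SCOP. We assume the following.

**(A5)** There are $K,\kappa>0$ and $\sigma<\liminf s_k$ such that, for $q<q'$ near $q_\infty$, the function $(w_{q'}-w_q)/(q'-q)$ is $K$-Lipschitz on $[0,S]$ and at least $\kappa$ on $[\sigma,S]$.

Under (A3), the Lipschitz bound is automatic, and by (7) the quotient is at least $\Gamma^{-2}\int_0^s a_{12}$. So (A5) then only asks that the velocity respond to the costate on some part of the first arc.

For a linear-quadratic problem with one bound, P-SCOP is Dinkelbach's iteration [9]. Inequality (12) below is a nonlinear counterpart of the inequality used to analyse that iteration in [10], [11].

*Theorem 5.1:* Under the assumptions of Theorem 4.1, consider an infinite run of P-SCOP satisfying (A5).

1) There are $C$ and $\theta<1$ such that $\|z_k-z_\infty\|_\infty\le C\Delta_k$ and $\Delta_{k+1}\le\theta\Delta_k$ for large $k$.
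2) Suppose that the fan spreads, or that $\partial_qw_q(s)$ exists and is Lipschitz in $q$ near $q_\infty$, uniformly in $s$. Then
$$R:=\sum_{k\ge0}\frac{\Delta_{k+1}}{\Delta_k}<\infty,\qquad \Delta_k\le\Delta_0\Big(\frac Rk\Big)^k. \tag{11}$$
In particular, accuracy $\varepsilon$ takes $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ iterations.
3) Suppose that $s_k\to s^*$ and that, near $s^*$, the distance from $z_\infty(s)$ to the active bound is at least $\gamma(s-s^*)^2$, with $\gamma>0$. Then $\Delta_{k+1}=O(\Delta_k^2)$.

When the fan spreads, these statements apply to SCOP.

*Proof:* Suppose that the last phase is an upper one, and let $k$ be large.

**Basic inequality.** Put $\delta_k=q_k-q_{k+1}$ and $\varphi_k=(z_k-z_{k+1})/\delta_k$. Then $\Delta_k=\delta_k\varphi_k(s_{k+1})$. Since $T^+$ is fixed during the phase,

$$\Delta_{k+1}=(z_k-z_{\max})(s_{k+2})-\delta_k\varphi_k(s_{k+2})\le\Delta_k-\delta_k\varphi_k(s_{k+2}).$$

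Therefore

$$\frac{\Delta_{k+1}}{\Delta_k}\le1-\frac{\varphi_k(s_{k+2})}{\varphi_k(s_{k+1})}\le\frac K\kappa\,|s_{k+1}-s_{k+2}|. \tag{12}$$

By (9b), we also have

$$\kappa(q_k-q_\infty)\le(z_k-z_\infty)(s_\infty)\le\Delta_k. \tag{13}$$

The quotients in (A5) vanish at $0$, so they are at most $KS$. Statement 1) follows, with $C=KS/\kappa$ and $\theta=1-\kappa/(KS)$.

**Summability.** If the fan spreads, $(s_k)$ decreases by Theorem 4.2, and the right side of (12) is summable.

In the other case, let $\varphi=\partial_qw_q|_{q=q_\infty}$. By (13), $\|\varphi_k-\varphi\|_\infty=O(\Delta_k)$. Both functions take values in $[\kappa,KS]$ on $[\sigma,S]$. Using $1-x\le-\log x$ in (12), we obtain

$$\frac{\Delta_{k+1}}{\Delta_k}\le\log\varphi(s_{k+1})-\log\varphi(s_{k+2})+O(\Delta_k).$$

The logarithms are bounded and telescope, and $\sum\Delta_k<\infty$ by 1). So $R<\infty$ in both cases. The second part of (11) is the arithmetic-geometric mean inequality.

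**Quadratic convergence.** By (13) and (A5),

$$\begin{aligned}\gamma(s_{k+1}-s^*)^2&\le(z_{\max}-z_\infty)(s_{k+1})=(z_k-z_\infty)(s_{k+1})-\Delta_k\\&\le(z_k-z_\infty)(s_{k+1})-(z_k-z_\infty)(s^*)\le\frac K\kappa\,\Delta_k\,|s_{k+1}-s^*|.\end{aligned}$$

Thus $|s_{k+1}-s^*|=O(\Delta_k)$. Since $\Delta_{k+1}\le\Delta_k$, the same holds for $|s_{k+2}-s^*|$, and (12) concludes. ■

Summability cannot be improved, even under the hypotheses of [1, Theorem 4.1]. The model there is

$$\min\int_0^T\alpha^2u^2\,dt,\qquad \dot x=-\alpha(1-u),\qquad x(0)=x(T)=0,\qquad x\le x_{\max}, \tag{14}$$

to which a remote lower bound may be added. Its fan is $w_q(t)=qt-A(t)$, where $A(t)=\int_0^t\alpha$. This fan spreads and satisfies (A5).

*Proposition 5.1:* Let $(\epsilon_k)$ be any summable nonnegative sequence. There is an instance of (14), with $\alpha$ positive, strictly increasing and $C^\infty$, on which SCOP satisfies $\Delta_{k+1}/\Delta_k\ge\epsilon_k$ for all large $k$. There is also such an instance with $\Delta_k=((k+1)!)^{-2}$. Hence the order of the iteration count in Theorem 5.1 is attained.

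*Proof:* **Construction.** Put $\rho_k=\min\{\frac14,\ \epsilon_k+(k+2)^{-2}\}$. Starting from $t_1=D_0=1$, define for $k\ge0$

$$t_{k+2}=(1-2\rho_k)t_{k+1},\qquad D_{k+1}=\rho_kD_k,\qquad q_k=2+\sum_{j\ge k}\frac{D_j}{t_{j+1}}.$$

Since $\sum\rho_k<\infty$, the times $t_k$ decrease to some $t^*>0$. Also, $q_k$ decreases to $2$.

Let $\psi$ be a smooth increasing bijection of $[0,1]$, with all derivatives zero at both ends, such that $\psi(x)+\psi(1-x)=1$. Set

$$\alpha(t)=\begin{cases}1+\psi(t/t^*),&0\le t\le t^*,\\[2pt] q_{k+1}+(q_k-q_{k+1})\,\psi\Big(\dfrac{t-t_{k+2}}{t_{k+1}-t_{k+2}}\Big),&t_{k+2}\le t\le t_{k+1},\\[2pt] q_0+(t-1)e^{-1/(t-1)},&t>1.\end{cases}$$

This function is continuous, positive and strictly increasing. On $[t_{k+2},t_{k+1}]$, its derivative of order $n\ge1$ is $O(4^{-k}(k+2)^{2n})$, which tends to zero with $k$. So $\alpha$ is $C^\infty$.

Since $A(1)<q_0$ and $\alpha\to\infty$, we can choose $T>1$ with $A(T)=q_0T$. Finally, let $x_{\max}=2t^*-A(t^*)>0$.

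**The run.** As $\alpha(t_{k+1})=q_k$, the function $w_{q_k}-x_{\max}$ attains its maximum $h_k$ only at $t_{k+1}$. The symmetry of $\psi$ gives

$$h_k-h_{k+1}=\tfrac12(q_k-q_{k+1})(t_{k+1}+t_{k+2})=D_k-D_{k+1}.$$

Both $h_k$ and $D_k$ tend to zero, so $h_k=D_k$. It follows that

$$w_{q_{k+1}}(t_{k+1})=x_{\max}+D_k-(q_k-q_{k+1})t_{k+1}=x_{\max}.$$

Since $w_{q_0}(T)=0$, SCOP generates exactly the trajectories $w_{q_k}$, and $\Delta_k=D_k$. This proves the first assertion. Taking $\epsilon_k=0$ gives the second. ■

## VI. RECOVERY OF THE WHOLE TRAJECTORY

Algorithm 1 finds an initial arc. To find the rest we split recursively, as in [3]. By Remark 4.1, the point of largest violation need not lie on $z^*$, so we choose the splitting point differently.

Assume (A3). For an extremal $(w,p)$ considered on $[a,b]$, let $w^c$ be the extremal starting at time $a$ from $(w(a)+c,\,p(a))$. By Lemma 3.1,

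$$(c'-c)/\Gamma\le w^{c'}-w^c\le\Gamma(c'-c)\quad\text{on }[a,b],\qquad c<c'. \tag{15}$$

---

**Algorithm 2.** Recursive version with tolerance $\varepsilon$

Start with the knots $(0,\zeta_0)$ and $(S,\zeta_S)$. Consecutive knots are always joined by extremals.

While some arc $w$, on $[a,b]$, violates a bound by more than $\varepsilon$, choose such a bound and proceed as follows.

- Upper bound: find $c>0$ with $\max_{[a,b]}(w^{-c}-z_{\max})=0$. Insert the knot $(t,z_{\max}(t))$ at a maximizer $t$.
- Lower bound: find $c>0$ with $\max_{[a,b]}(z_{\min}-w^{c})=0$. Insert the knot $(t,z_{\min}(t))$ at a maximizer $t$.

---

Each insertion requires two constraint-free problems and one scalar equation for $c$, all assumed to be solved exactly. By (15), this equation is monotone and bi-Lipschitz. If $L$ and $f$ do not depend on $z$, then $w^c=w+c$ and we recover splitting at the largest violation.

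The count below extends the quadratic convergence of Rote's sandwich algorithm for convex functions [12]. The bounds need only be continuous, the system need only be measurable in time, and $z^*$ may have infinitely many junctions.

*Theorem 6.1:* Assume (A3) and (A4), and let $0<\varepsilon\le1$. Algorithm 2 is well defined, and all its knots lie on $z^*$. It stops with at most $C\varepsilon^{-1/2}$ arcs, where $C$ depends only on the problem. Its output $z_\varepsilon$ violates the bounds by at most $\varepsilon$, costs no more than $z^*$, and satisfies

$$\|z_\varepsilon-z^*\|_\infty\le\Gamma^2\varepsilon. \tag{16}$$

*Proof:* **Knots lie on $z^*$.** Suppose that this holds for the knots at $a$ and $b$. The arc $w$ exists by Lemma 3.3. Consider an upper insertion at $t$, and put $y=w^{-c}$. By (15), $c\ge\varepsilon/\Gamma$. Lemma 4.1 and (15) then give

$$y\le z^*\ \text{on }[a,b],\qquad y(t)=z^*(t),\qquad z^*-y\ge\varepsilon/\Gamma^2\ \text{ at }a\text{ and }b. \tag{17}$$

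So the new knot lies on $z^*$, and $a<t<b$. We call $y$, together with its costate $p$, the *certificate* of this knot. Lower insertions are symmetric.

**Certificates are uniformly bounded.** By (17) and Lemma 3.3, we can have neither $p\ge P$ throughout $[t,b]$ nor $p\le-P$ throughout $[a,t]$. Hence $|p(\tau)|\le P$ at some $\tau\in[a,b]$.

Let $(\xi,\eta)$ be the difference between $(y,p)$ and one fixed extremal. Then $\xi(t)$ and $\eta(\tau)$ are bounded independently of the knot and of $\varepsilon$. Expand $(\xi,\eta)$ in the two solutions of (7) equal to $(1,0)$ and $(0,1)$ at time $t$. Lemma 3.1 gives

$$|\eta(t)|/\Gamma\le|\eta(\tau)|+\Gamma|\xi(t)|.$$

So $(\xi,\eta)$ is uniformly bounded at $t$, and hence on $[0,S]$. Consequently there are a constant $M$ and an integrable function $\omega$, independent of $\varepsilon$, such that every certificate satisfies

$$|p|\le M,\qquad |p'|\le\omega. \tag{18}$$

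**Counting the arcs.** At any stage, take two consecutive upper knots $t_i<t_{i+1}$, with certificates $(y_i,p_i)$ and $(y_{i+1},p_{i+1})$. Both certificates lie below $z^*$ on $J_i=[t_i,t_{i+1}]$. Their difference $(\xi,\eta)=(y_{i+1}-y_i,\ p_{i+1}-p_i)$ thus satisfies

$$\xi(t_i)\le0\le\xi(t_{i+1}).$$

The more recent of the two knots was inserted in an interval having the other as an endpoint. By (17), one of these two values therefore has modulus at least $\varepsilon/\Gamma^2$.

Let $\tau\in J_i$ be a zero of $\xi$. Lemma 3.1 shows that $\eta(\tau)>0$ and that $|\xi'|\le\Lambda\Gamma\eta(\tau)$. With (18), this yields

$$p_{i+1}(t_{i+1})-p_i(t_i)\ \ge\ \eta(\tau)-\int_{J_i}\omega\ \ge\ \frac{\varepsilon}{\Lambda\Gamma^3|J_i|}-\int_{J_i}\omega .$$

Sum this over a maximal block of consecutive upper knots, spanning $n$ intervals. The left side telescopes, and the Cauchy–Schwarz inequality gives

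$$n^2\le S\sum_i\frac1{|J_i|}\le\frac{S\Lambda\Gamma^3(2M+\|\omega\|_{L^1})}{\varepsilon}.$$

The same bound holds for blocks of lower knots. By uniform continuity, $z^*$ needs a fixed positive time to pass from one bound to the other. So the number of blocks is bounded independently of $\varepsilon$. There are thus at most $C\varepsilon^{-1/2}$ arcs at every stage, and the algorithm stops.

**Accuracy.** A final arc $w$ satisfies $w\le z_{\max}+\varepsilon$. By (15), $w^{-\Gamma\varepsilon}$ lies below $z_{\max}$, and below $z^*$ at both ends. Lemma 4.1 gives

$$z^*\ge w^{-\Gamma\varepsilon}\ge w-\Gamma^2\varepsilon .$$

The reverse estimate is symmetric. Finally, each arc minimizes the cost between two points of $z^*$, so $z_\varepsilon$ costs no more than $z^*$. ■

*Proposition 6.1:* The exponent $1/2$ in Theorem 6.1 cannot be lowered by any method whose output consists of extremal arcs.

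*Proof:* Take the rope of [1], with $S=1$, $f=u$, $L=\frac12u^2+gz$, zero endpoints, and $z\ge-h$, where $0<h<g/8$. Add any positive constant upper bound. This problem satisfies (A3) and (A4), and its extremals satisfy $w''=g$.

Put $x^*=\sqrt{2h/g}$. For $x\in[x^*,1-x^*]$, the extremal $-h+\frac g2(s-x)^2$ is nonnegative at $0$ and $1$. Lemma 4.1 gives $z^*(x)=-h$.

Among $N$ arcs, one covers a part of this contact interval of length $l\ge(1-2x^*)/N$. The second difference of that arc at the ends and midpoint of this part is $gl^2/4$, while that of $z^*$ is zero. The uniform error is therefore at least $g(1-2x^*)^2/(16N^2)$. ■

## VII. CONCLUSIONS AND FUTURE WORK

For well-posed scalar problems that are solvable and satisfy (A2), the validity of SCOP for all continuous bounds is decided by the spreading of the fan. Keeping the horizon of the bound just used removes this restriction. Under (A5), SCOP converges superlinearly on spreading fans, and (11) is the exact worst-case behaviour. Under (A3) and (A4), shifted extremals give the whole trajectory with the optimal order of arcs.

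All the results assume exact solution of the subproblems, and their proofs use the order of the real line. The effect of inexact solves, the case of nonunique constraint-free optima, and vector states are not treated here.
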